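# A Necessary and Sufficient Condition for No-Regret Learning-Based Control with Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for learning-based control of nonlinear systems usually assume an exactly measured state and a stable benchmark controller. We determine what replaces these conditions when a smooth, controllable, deterministic system with partially-unknown dynamics and cost is measured in Gaussian noise. Given a safe identification experiment and a nondegeneracy condition, sublinear regret against the optimal controller is possible if and only if the least open-loop Lyapunov exponent of near-optimal trajectories is nonpositive. The criterion does not depend on the noise level. It can hold even when the optimal equilibrium is unstable, although every policy that stays near such an equilibrium has linear regret. For a class of these systems we give a safe policy with regret $O(\sqrt T\log T)$, which is optimal up to the logarithm. For a pendulum with friction, the best regret for balancing is about $\sqrt T$ if the pendulum is underdamped, and linear otherwise.

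## 1. Introduction

Dogan, Shen, and Aswani [1] study learning-based model predictive control (MPC) [2] of a constrained nonlinear system with noise-free transitions and noisy rewards. They give a regret bound of order $\sqrt T(\log T)^3$ against a finite-horizon oracle, assuming that the state is measured exactly and that the oracle is exponentially stable. They leave imperfect state measurements and weaker notions of stability for future work. Behind both lies a more basic question: which property of a nonlinear system makes low regret possible?

This paper makes two contributions. The first answers that question for noisy measurements. We define an *expansion exponent* $\chi$, the least rate at which near-optimal trajectories amplify errors in the initial state. Sublinear regret is possible exactly when $\chi\le0$ (Theorem 2). If $\chi>0$, regret is linear even when the parameters are known and the noise is arbitrarily small. If $\chi\le0$, a single policy has sublinear regret without knowing the parameters. The stability of the oracle does not enter the criterion.

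The second contribution is an $O(\sqrt T\log T)$ bound for a class of systems whose optimal equilibrium is unstable and whose dynamics and cost are both partially unknown (Theorem 3). Here a policy has to leave the neighborhood of the equilibrium to obtain low regret. Our upper bounds are against the true optimal controller, so they also hold against an oracle of any horizon.

### 1.1 Imperfect State Measurements

Two applications show how differently measurement noise can act.

#### 1.1.1 Thermal Systems

The building model in [1] forgets its initial temperature under every input sequence. Once its parameters are learned, the state can be predicted from the inputs. Thus $\chi<0$, and a noisy thermometer does no lasting harm.

#### 1.1.2 Balancing

Consider $x_{t+1}=2x_t+u_t$ with cost $x_t^2$. An oracle reaches the origin in one step. A controller with a noisy sensor cannot correct an error until it becomes visible, and so it pays a constant amount per step. One might expect the same at every unstable equilibrium. For nonlinear systems this is false, because a brief excursion can turn the unstable direction into a stable one.

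### 1.2 Stability, Information, and Regret

The nonlinear regret bounds in [1, 3, 4, 5] use exact state measurements. Results with noisy measurements compare against other output-feedback controllers for a linear system [6], or assume stable or non-expansive dynamics [7, 8]. We know of no earlier necessary and sufficient condition for matching a fully informed controller on a nonlinear system.

Data-rate theorems [9, 10] and recent bounds based on directed information [11, 12] quantify how much information a control task needs. Our obstruction holds for every positive noise level, and it allows the optimal motion to be chaotic. It builds on the observation that noise leaves some trajectories of a chaotic system indistinguishable [13, 14]. To avoid hyperbolicity assumptions we use an elementary case of Yomdin's reparametrization [15], in a way suggested by Burguet's geometric times [16].

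Our second policy combines two older ideas. Exchanging expanding and contracting directions, so that only the determinant matters, underlies vibrational control [17] and work on Lyapunov exponents [18, 19]. Repeatedly amplifying an estimation error is the principle of Schalkwijk–Kailath coding [20]. In our setting the unknown system must itself serve as the amplifier.

### 1.3 Outline

Sect. 2 proves a lemma on curves, and Sect. 3 gives the model. Sect. 4 defines regret and the expansion exponent. Sect. 5 proves the lower bound. Sect. 6 presents the two policies, the characterization, and the regret rate. Sect. 7 treats the pendulum.

## 2. Preliminaries

Norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that do not depend on the horizon $T$ and may change from line to line.

Fix an integer $\nu\ge2$. A curve $\gamma:[0,1]\to\mathbb R^n$ is *$\eta$-flat* if $\|\gamma^{(i)}\|_\infty\le\eta$ for $1\le i\le\nu$. A curve on another interval is $\eta$-flat if its affine reparametrization by $[0,1]$ is.

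**Lemma 1.** *There is an integer $C_\nu\ge2$, depending only on $\nu$, with the following property. Let $F:\mathbb R^n\to\mathbb R^n$ satisfy $\|DF\|\le G$ with $G\ge1$, and let its derivatives up to order $\nu$ be bounded by $H$. Let $\gamma$ be $\eta$-flat, with $\eta\le\eta_0(\nu,H)$. Then $F\circ\gamma$ is $\eta$-flat on each of $P$ equal subintervals of $[0,1]$, where:*

*a) we may always take $P=\lceil2G\rceil$;*

*b) we may take $P=C_\nu\lceil(2G)^{1/\nu}\rceil$ if $\operatorname{diam}\gamma\le\eta/G$.*

*Proof.* By the chain rule, $(F\circ\gamma)^{(i)}$ equals $DF\,\gamma^{(i)}$ plus terms containing at least two derivatives of $\gamma$ as factors. Its norm is therefore at most $G\eta+C(\nu,H)\eta^2\le2G\eta$. Restricting to an interval of length $1/P$ and rescaling divides the $i$th derivative by $P^i$. This proves a).

In case b), $F\circ\gamma$ has diameter at most $\eta$. Cut it into $\lceil(2G)^{1/\nu}\rceil$ pieces. Each rescaled piece $\psi$ has $\|\psi^{(\nu)}\|_\infty\le\eta$. The interpolation inequality
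$$\|\psi^{(i)}\|_\infty\le C(\nu)\big(\|\psi-\psi(0)\|_\infty+\|\psi^{(\nu)}\|_\infty\big)$$
bounds its derivatives of orders $1,\dots,\nu$ by $C_\nu\eta$. Cut each piece into $C_\nu$ more. ∎

## 3. Problem Formulation

States are constrained to a bounded open set $\mathcal X\subset\mathbb R^n$, and inputs to a compact set $\mathcal U\subset\mathbb R^q$. The dynamics, measurements, and rewards are
$$x_{t+1}=f(x_t,u_t,\theta_0),\qquad (y_t,r_t)=\big(x_t,\,h(x_t,u_t,\theta_0)\big)+\sigma\xi_t, \tag{1}$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors. The parameter $\theta_0$ lies in a known compact set $\Theta\subset\mathbb R^p$. The initial state lies in a known closed ball $\mathcal X_0\subset\mathcal X$ of positive radius. The functions $f,h$ are known and $C^\infty$. We take them and each of their derivatives to be bounded, which a cutoff outside the constraint sets arranges.

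A policy knows $T$ and chooses $u_t$, possibly at random, from $y_0,\dots,y_t$ and the past rewards and inputs. We write $z_t=(x_t,u_t)$.

A *word* $w$ is a finite input sequence, and $F_w(x,\theta)$ is the state to which it leads from $x$. The *Jacobian* of the resulting trajectory is $\partial_xF_w(x,\theta)$, with the inputs held fixed. A trajectory is *admissible* if all its states lie in $\mathcal X$. A *loop* is an admissible trajectory that ends where it starts. A sequence of policies indexed by $T$ is *safe* if its trajectory is admissible with probability tending to one, uniformly in $x_0$.

### 3.1 Technical Assumptions

**Assumption 1.** There is $D$ such that, for every $\theta\in\Theta$, any state of $\mathcal X$ can be steered to any other by an admissible trajectory of at most $D$ steps.

This excludes irreversible mistakes, which can cause linear regret even with a perfect sensor.

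**Assumption 2.** There is a known word $w^\circ$ with the following properties.

a) For all $x\in\mathcal X_0$ and $\theta\in\Theta$, its trajectory is admissible, ends in $\mathcal X_0$, and has Jacobian of norm at most $1/2$.

b) Let $x^\circ(\theta)$ be the fixed point of $F_{w^\circ}(\cdot,\theta)$ in $\mathcal X_0$. The vector $Y(\theta)$ of states and mean rewards along the loop at $x^\circ(\theta)$ satisfies $\|Y(\theta)-Y(\theta')\|\ge c\|\theta-\theta'\|$.

A typical choice is a small excitation near a rest position, followed by a pause. Part b) plays the role of the observability assumption in [1]. Part a) implies that $x^\circ$ is Lipschitz in $\theta$.

## 4. Regret and the Expansion Exponent

Let $V_T(x,\theta)$ be the supremum of the total mean reward over admissible $T$-step trajectories from $x$. The regret is
$$R_T=\sup_{x_0\in\mathcal X_0}\Big[V_T(x_0,\theta_0)-\mathbb E\sum_{t<T}h(z_t,\theta_0)\Big].$$
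It bounds the $N$-step dynamic regret of [1] against any admissible oracle. If the oracle is optimal up to $o(T)$, the two regrets differ by $o(T)$, and our characterization applies to both.

Fix $\theta$. The sequence $\sup_xV_T(x,\theta)$ is subadditive. Hence it equals $Th^*+o(T)$ for some number $h^*$, and it is at least $Th^*$. With Assumption 1, uniformly in $x$,
$$Th^*-C\le V_T(x,\theta)\le Th^*+o(T). \tag{2}$$
An admissible trajectory is *$\varepsilon$-optimal* if its average reward is at least $h^*-\varepsilon$.

**Definition 1.** Let $J_T(\varepsilon)$ be the infimum of the Jacobian norms of the $\varepsilon$-optimal trajectories of length $T$. The *expansion exponent* is
$$\chi(\theta)=\sup_{\varepsilon>0}\ \liminf_{T\to\infty}\frac1T\log J_T(\varepsilon)\in[-\infty,\infty).$$

For a linear system, $\chi$ is the logarithm of the spectral radius. In general it depends on the cost and on the dynamics throughout $\mathcal X$.

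We also need the set of long-run optimal motions, which is the analogue of the Mather set [21]. Extend a trajectory of length $T$ arbitrarily to a point of the compact space $(\overline{\mathcal X}\times\mathcal U)^{\mathbb Z}$, and take the uniform measure on its first $T$ shifts. Call a measure *optimal* if it is a weak limit of such measures for $\varepsilon$-optimal trajectories, with $\varepsilon\to0$ and $T\to\infty$. Let $\mathcal M$ be the closure of the union of the supports of all optimal measures.

For a window $z=(z_{-K},\dots,z_K)$, put
$$\operatorname{dist}_K(z)=\min_{z'\in\mathcal M}\ \max_{|k|\le K}\|z_k-z'_k\|.$$
A time $t\in[K,T-1-K]$ is *$K$-exceptional* if the window centered at $t$ has $\operatorname{dist}_K\ge1/(2K)$. This inequality defines a closed set to which every optimal measure gives mass zero. By weak compactness, for each fixed $K$,
$$\text{the fraction of $K$-exceptional times tends to $0$ as $\varepsilon\to0$ and $T\to\infty$,} \tag{3}$$
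uniformly over $\varepsilon$-optimal trajectories of length $T$.

**Assumption 3.** For $\theta=\theta_0$, the set $\mathcal M$ has no connected subset with more than one element whose members share one input sequence and converge to one another as $t\to-\infty$.

In words, no single input sequence makes a whole piece of an unstable manifold optimal. The assumption holds when optimal operation consists of finitely many equilibria or periodic orbits, when it is quasi-periodic, and when $\mathcal M$ is a chaotic Cantor set. It also holds whenever a member of $\mathcal M$ is determined by its inputs.

## 5. Limits of State Estimation

We show that if $\chi>0$, then for a positive fraction of the time the state lies on an arc of fixed size whose points the controller cannot tell apart. The next lemma shows that such an arc cannot be optimal everywhere.

**Lemma 2.** *Suppose Assumption 3 holds. Let $a>0$ and let $d_k\to0$ as $k\to\infty$. There is $K$ with the following property. Take any continuous path of windows on $[-K,K]$ with common inputs. Suppose its states have diameter at least $a$ at time $0$, and at most $d_k$ at time $-k$ for $0\le k\le K$. Then some window on the path has $\operatorname{dist}_K\ge1/K$.*

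*Proof.* Otherwise there is, for each $K$, such a path on which $\operatorname{dist}_K<1/K$ throughout. Extend its windows by a fixed value outside $[-K,K]$. The paths are then compact connected subsets of one compact product space, so a subsequence converges in the Hausdorff metric. The limit is connected and lies in $\mathcal M$. Its members share their inputs. Its diameter is at least $a$ at time $0$ and at most $d_k$ at time $-k$. This contradicts Assumption 3. ∎

**Theorem 1.** *Suppose Assumption 3 holds and $\chi(\theta_0)>0$. There are $c>0$ and a cube in $\mathcal X_0$ such that the following holds for all large $T$ when $x_0$ is uniform on the cube. Every policy, even one that knows $\theta_0$, either violates the constraints with probability greater than $c$ or has expected total reward at most $(h^*-c)T$.*

*Proof.* Write $\chi=\chi(\theta_0)$. Let $\lambda\ge2$ be a Lipschitz constant in $x$ for $f$ and for $(x,h)$. Choose $\nu$, and then a block length $m$, so that
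$$P_0:=C_\nu\lceil(2\lambda^m)^{1/\nu}\rceil\le e^{\chi m/4}.$$
Put $P_1=\lceil2\lambda^m\rceil$. Choose $\eta$ so small that Lemma 1 applies with $G=\lambda^m$ to every word of length $m$, and so that $\mathcal X_0$ contains a coordinate cube of side $\eta$. We use this cube.

Suppose no $c$ works. Then, along a sequence $T\to\infty$, there are policies with violation probability $o(1)$ and expected reward at least $Th^*-o(T)$. No admissible trajectory earns more than $Th^*+o(T)$, and $h$ is bounded. Markov's inequality gives
$$\mathbb P(\text{the trajectory is $\varepsilon$-optimal})\to1\quad\text{for every }\varepsilon>0. \tag{4}$$

*Step 1: Nested arcs.* Draw a coordinate $i$ uniformly and independently of everything else. Let $\gamma:[0,1]\to\mathbb R^n$ be the segment through $x_0$ that crosses the cube in direction $i$. Then $x_0=\gamma(s)$, where $s$ is uniform given $\gamma$. For $s'\in[0,1]$, let $x_t(s')$ be the state reached from $\gamma(s')$ under the inputs that the policy actually applied.

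We construct intervals $I_0\supset I_1\supset\cdots$ containing $s$ such that $x_{jm}(\cdot)$ is $\eta$-flat on $I_j$. Take $I_0=[0,1]$. Call block $j$ *wide* if
$$\operatorname{diam}x_{jm}(I_j)>\eta\lambda^{-m}.$$
Cut $I_j$ into $P_1$ equal parts if block $j$ is wide, and into $P_0$ equal parts otherwise. Let $I_{j+1}$ be the part containing $s$. Lemma 1 shows that flatness is preserved. Given $\gamma$ and the inputs, the possible values of $I_j$ partition $[0,1]$, up to endpoints.

Each cut at least halves the interval. Hence, for $t=jm$, $0\le k\le t$, and $s',s''\in I_j$,
$$\|x_{t-k}(s')-x_{t-k}(s'')\|\le d_k\frac{|s'-s''|}{|I_j|},\qquad d_k=\eta\lambda^m2^{-k/m}. \tag{5}$$
This follows from flatness at the start of the block containing $t-k$. Take $K$ from Lemma 2 for these $d_k$ and $a=\eta\lambda^{-m}$. The inequality in (5) also holds for $-K\le k<0$, with $d_k=\eta\lambda^K$.

*Step 2: Wide blocks are frequent.* By Definition 1 and (4), the Jacobian of the whole trajectory has norm at least $e^{\chi T/2}$ with probability $1-o(1)$. Since $i$ is independent, its $i$th column has norm at least $e^{\chi T/2}/\sqrt n$ with probability at least $1/n-o(1)$.

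Let $W$ be the number of wide blocks $j<\lfloor T/m\rfloor$. Since $\|\gamma'\|=\eta$, flatness bounds the norm of that column by
$$\lambda^m/|I_{\lfloor T/m\rfloor}|\le\lambda^me^{\chi T/4}P_1^{W}.$$
Therefore $\mathbb EW\ge c_1T$ for some $c_1>0$ and all large $T$ in the sequence.

*Step 3: The posterior is spread over the arc.* Fix $j$ with $K\le t=jm\le T-1-K$. Let $\mathcal G_j$ be generated by $\gamma$, the policy's random seed, the observations through time $t+K$, and $I_j$. The inputs through time $t+K$ are $\mathcal G_j$-measurable. By Bayes' rule and the partition property, the conditional density of $s$ is proportional on $I_j$ to $e^{\mathcal L(s')}$, where
$$\mathcal L(s')=-\frac1{2\sigma^2}\sum_{k\le t+K}\big\|(y_k,r_k)-\big(x_k(s'),h(x_k(s'),u_k,\theta_0)\big)\big\|^2.$$
Let $O_j$ be the oscillation of $\mathcal L$ on $I_j$, which is $\mathcal G_j$-measurable. Comparing $s'$ with the true $s$ and using (5) gives
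$$O_j\le2\sum_{k\le t+K}\Big(\frac{\lambda d_{t-k}\|\xi_k\|}{\sigma}+\frac{\lambda^2d_{t-k}^2}{2\sigma^2}\Big).$$
The $d_k$ are summable, so $\mathbb EO_j$ is bounded uniformly in $j$ and $T$. Choose $H$ with $\mathbb P(O_j>H)\le c_1/2$ for all $j$.

*Step 4: Wide blocks produce exceptional times.* Suppose block $j$ is wide and $O_j\le H$. This event belongs to $\mathcal G_j$. By Lemma 2, some point of $\overline{I_j}$ has a window at time $t$ with $\operatorname{dist}_K\ge1/K$. By (5), a subinterval of $I_j$ of relative length at least a constant $\kappa>0$ has $\operatorname{dist}_K\ge1/(2K)$. The conditional probability that $s$ lies there is at least $\kappa e^{-H}$.

Summing over $j$, the expected number of $K$-exceptional times is at least $\kappa e^{-H}(c_1T/2-C)$. By (3) and (4) it is $o(T)$, a contradiction. ∎

The proof uses neither Assumption 1 nor Assumption 2, so it can also be applied to smaller constraint sets.

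**Corollary 1.** *Suppose Assumption 1 holds, $\mathcal M$ is a single equilibrium $\bar z\in\mathcal X\times\mathcal U$, and $A=\partial_xf(\bar z,\theta_0)$ has spectral radius greater than one. There is a neighborhood $\mathcal X'\times\mathcal U'$ of $\bar z$ such that, if $\mathcal X_0\subset\mathcal X'$, all policies that stay in it with probability $1-o(1)$ have $R_T\ge cT$ for large $T$.*

*Proof.* Split $\mathbb R^n$ into the spectral subspaces of $A$ for moduli above one and at most one, and write $v=v_++v_-$. In adapted norms, every matrix close to $A$ preserves the cone $\|v_-\|\le\|v_+\|$ and expands $\|v_+\|$ on it by a fixed factor greater than one. The problem restricted to a small neighborhood therefore has a positive exponent. It has the same $h^*$ and $\mathcal M$. Apply Theorem 1 and (2). ∎

## 6. Proposed Approach

Our first policy identifies the parameters and then plans robustly in open loop. In both policies, averages are rounded to a fine grid so that all choices are measurable. If a confidence set becomes empty, the policy acts arbitrarily.

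**Algorithm 1** (Identification and robust planning)

1. Apply $w^\circ$ a total of $M=\lceil\sqrt T\log T\rceil$ times. Let $\overline Y$ be the average of the $M$ vectors of observations.
2. Set $\widehat\Theta=\{\theta\in\Theta:\|Y(\theta)-\overline Y\|\le C_0T^{-1/4}\}$.
3. Consider the words that fill the remaining time and are admissible for all $(x,\theta)\in\mathcal X_0\times\widehat\Theta$. Apply one whose worst-case total reward over this set is within $1$ of the best.

The bias of $\overline Y$ is $O(1/M)$ by contraction. For a large constant $C_0$, Gaussian tail bounds and Assumption 2 give
$$\mathbb P(\theta_0\in\widehat\Theta)\ge1-\tfrac1{2T},\qquad\operatorname{diam}\widehat\Theta\le CT^{-1/4}. \tag{6}$$
Line 3 is always feasible, because $w^\circ$ can be repeated. Thus Algorithm 1 is safe for every $\theta_0$.

### 6.1 Characterization of Sublinear Regret

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent for every $\sigma>0$.*

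*a) Some safe sequence of policies, which may depend on $\theta_0$, has $R_T=o(T)$.*

*b) $\chi(\theta_0)\le0$.*

*c) For every $\varepsilon>0$ there is an $\varepsilon$-optimal loop at $x^\circ(\theta_0)$ whose Jacobian has norm at most $1/4$.*

*d) Algorithm 1 has $R_T=o(T)$.*

*If they fail, there is $c>0$ such that every safe sequence has $R_T\ge cT$ for all large $T$.*

*Proof.* Theorem 1 and (2) give a) ⇒ b) and the last claim. The implication d) ⇒ a) is immediate.

Assume b). For each $\varepsilon$ there are $\varepsilon$-optimal trajectories of arbitrarily large length $m$ with Jacobian norm at most $e^{\varepsilon m}$. By Assumption 1, at most $2D$ more steps turn such a trajectory into a loop at $x^\circ(\theta_0)$. Appending $O(\varepsilon m+1)$ copies of $w^\circ$ reduces the Jacobian norm to $1/4$. For large $m$ the loop is $C\varepsilon$-optimal, with $C$ independent of $\varepsilon$. This proves c).

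Assume c), and let $w$ be the word of the loop. By continuity, there are a small ball around $x^\circ(\theta_0)$ and a neighborhood $\Theta'$ of $\theta_0$ such that $F_w(\cdot,\theta)$ maps the ball into itself for all $\theta\in\Theta'$. They can be chosen so that these trajectories are admissible and have average reward at least $h^*-2\varepsilon$. After shrinking $\Theta'$, a fixed number of copies of $w^\circ$ brings all of $\mathcal X_0$ into the ball.

For large $T$, the event in (6) implies $\widehat\Theta\subset\Theta'$. Those copies of $w^\circ$, followed by repetitions of $w$, are then feasible in line 3. With (2), this gives $\limsup R_T/T\le2\varepsilon$. Since $\varepsilon$ is arbitrary, d) follows. ∎

### 6.2 Contracting Cycles at an Unstable Equilibrium

Theorem 2 gives no rate. We now obtain one when the optimal equilibrium is unstable. Write $\theta=(\theta^f,\theta^h)$, where $f$ depends only on $\theta^f$ and $h$ may depend on both parts.

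**Assumption 4.** There is an equilibrium $\bar z(\theta)=(\bar x(\theta),\bar u(\theta))\in\mathcal X\times\mathcal U$, Lipschitz in $\theta$, with the following properties for all $\theta\in\Theta$.

a) For some uniformly bounded functions $\Psi_\theta$, every admissible step $z=(x,u)$ satisfies
$$0\le h(\bar z(\theta),\theta)-h(z,\theta)+\Psi_\theta(x)-\Psi_\theta(f(z,\theta))\le C\|z-\bar z(\theta)\|^2.$$

b) The matrix $A(\theta)=\partial_xf(\bar z(\theta),\theta)$ has distinct eigenvalues, spectral radius greater than one, and $|\det A(\theta)|<1$.

Part a) is the dissipativity condition of economic MPC [22] with a quadratic upper bound. Part b) describes a saddle that contracts volume.

**Assumption 5.** There are a compact set $\mathcal K\subset\mathcal X$ and a constant $D$ such that, for every $\theta\in\Theta$, the following trajectories exist within $\mathcal K$ and have length at most $D$.

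a) A trajectory from $x^\circ(\theta)$ to $\bar x(\theta)$.

b) For each rotation $Q\in SO(n)$, a loop at $\bar x(\theta)$ with Jacobian $c_QQ$, where $1/D\le c_Q\le D$.

c) Loops at $\bar x(\theta)$, with words $v_1,\dots,v_J$ and $J\le D$, such that the derivative of $(x,\theta^f)\mapsto(F_{v_j}(x,\theta)-x)_{j\le J}$ at $(\bar x(\theta),\theta^f)$ is injective with least singular value at least $1/D$.

Part c) says that a change in the dynamics cannot be imitated by a shift of the state. Part b) requires nonlinearity, and it follows from a rank condition. Call an admissible trajectory *regular* if its inputs are interior to $\mathcal U$, its Jacobian is invertible, and the derivative of its final state with respect to the inputs is onto.

**Proposition 1.** *Suppose regular trajectories lead from $\bar x(\theta)$ to a state $x^\sharp$ and back. Suppose a regular loop at $x^\sharp$ has a positive multiple of $I$ as its Jacobian, and that at this loop the map*
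$$w\mapsto\big(F_w(x^\sharp,\theta),\ \partial_xF_w/(\det\partial_xF_w)^{1/n}\big)\in\mathbb R^n\times SL(n,\mathbb R)$$
*is a submersion. Then Assumption 5b) holds uniformly near $\theta$.*

*Proof.* By the implicit function theorem, for all nearby parameters the normalized Jacobians of loops at $x^\sharp$ cover a fixed neighborhood of $I$. Since $SL(n,\mathbb R)$ is connected, concatenating boundedly many such loops realizes any matrix in a given compact set. The two connections also persist, with uniformly invertible Jacobians $J_1,J_2$.

Make the round trip twice, inserting a loop with Jacobian $\Pi$ during the second visit to $x^\sharp$. The total Jacobian is $J_2\Pi J_1J_2J_1$. Choose $\Pi$ to be a positive multiple of $J_2^{-1}Q(J_1J_2J_1)^{-1}$, which has positive determinant. ∎

In the next three lemmas, Assumptions 4 and 5 hold and $\hat\theta\in\Theta$ satisfies $\|\hat\theta^f-\theta_0^f\|\le\delta$. Put $(\hat x,\hat u)=\bar z(\hat\theta)$ and $A=A(\hat\theta)$. Every word is designed for $\hat\theta$ and applied to the true system. To *hold* means to apply $\hat u$. The *cost* of a stretch of trajectory is $\sum_t\|z_t-\bar z(\hat\theta)\|^2$. Constants are uniform in $\theta_0$, $\hat\theta$, and $\delta$.

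**Lemma 3.** *There are $\alpha,\beta,L_0>0$ such that for each $L\ge L_0$ there is a word $w_L$, with $nL$ holding steps and at most $nD$ other steps, that behaves as follows. If the true state starts within $d$ of $\hat x$, it stays within $e^{\beta L}(d+\delta)$ of a nominal loop in $\mathcal K$. Its final distance from $\hat x$ is at most*
$$e^{-\alpha L}d+e^{\beta L}(d^2+\delta). \tag{7}$$

*Proof.* Take a singular value decomposition $A^L=U\Sigma V^\top$. Let $P$ be a signed cyclic permutation matrix, with signs chosen so that $Q=VPU^\top\in SO(n)$. Then
$$(QA^L)^n=V(P\Sigma)^nV^\top=\pm|\det A|^LI.$$
Let $w_L$ consist of $n$ repetitions of the following: hold for $L$ steps, then apply the loop for $Q$. Its nominal Jacobian has norm at most $D^n|\det A|^L\le e^{-\alpha L}$ for large $L$.

By the chain rule, the first and second derivatives of every intermediate state with respect to $(x,\theta^f)$ are bounded by $e^{\beta L}$. Taylor's theorem gives both claims. ∎

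Short cycles tolerate large errors, while long cycles contract strongly. Varying the length gives an accurate reset at little cost.

**Lemma 4.** *There are constants $d_0,C_1>0$ with the following property. For each $\eta\in(0,1)$ and all small $\delta$, there are a word depending only on $(\hat\theta,\delta,\eta)$ and a point $x'$ with $\|x'-\hat x\|\le C_1\delta$. Every trajectory of this word that starts within $d_0$ of $\hat x$ is admissible, ends within $\eta\delta$ of $x'$, and costs at most $C_\eta\log\log(1/\delta)$.*

*Proof.* Maintain a deterministic bound $d$ on the distance to $\hat x$, starting from $d=d_0$. While $d>\delta/d_0$, apply $w_L$ with
$$\omega=\min\{\log(1/d),\ \log(d/\delta)\},\qquad L=\lfloor\omega/(2\beta)\rfloor. \tag{8}$$
Here $\omega\ge\log(1/d_0)$ and $d^2+\delta\le2e^{-\omega}d$. If $d_0$ is small, then $L\ge L_0$ and (7) is at most
$$d\,(e^{-\alpha L}+2e^{-\omega/2})\le d\,e^{-\kappa\omega},\qquad\kappa=\min\{\alpha/(4\beta),\,1/4\}.$$
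Take $de^{-\kappa\omega}$ as the new bound.

During the cycle, the distance from the nominal loop is at most $2de^{\omega/2}\le2\sqrt d$. The cycle is therefore admissible if $d_0$ is small. Its cost is at most $C+4nLd$, which is bounded because $L\le\log(1/d)/(2\beta)$.

Each cycle multiplies $\log(1/d)$ by $1+\kappa$ until $d\le\sqrt\delta$. After that, each cycle multiplies $\log(d/\delta)$ by $1-\kappa$. Hence $d\le\delta/d_0$ after $O(\log\log(1/\delta))$ cycles.

Now fix $L_1\ge L_0$ with $e^{-\alpha L_1}\le1/4$, and let $C_1=\max\{1/d_0,\,2e^{\beta L_1}\}$. For small $\delta$, the derivative bounds in the proof of Lemma 3 show that $F_{w_{L_1}}(\cdot,\theta_0)$ is $1/2$-Lipschitz on the ball of radius $C_1\delta$ around $\hat x$. It moves $\hat x$ by at most $C_1\delta/2$, so it maps that ball into itself. Let $x'$ be its fixed point, and finish with $\lceil\log_2(2C_1/\eta)\rceil$ copies of $w_{L_1}$. ∎

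### 6.3 Parameter Estimation

The bound (7) permits holding for about $\log(1/\delta)$ steps between excursions. With a polynomially accurate estimate, the cycles would cost about $T/\log T$ in total. The next lemma uses the instability to gain one more bit of $\theta_0^f$, at a cost that barely depends on how many bits are already known.

**Lemma 5.** *For all small $\delta$ there is a procedure with the following properties. Started within $d_0$ of $\hat x$, it is admissible, ends within $d_0/2$ of $\hat x$, and costs at most $C\log T\,\log\log(1/\delta)$. With probability at least $1-T^{-2}$, it returns $\tilde\theta^f$ with $\|\tilde\theta^f-\theta_0^f\|\le\delta/4$.*

*Proof.* Let $\eta$ be a small constant, to be fixed below, and assume $\delta\le\eta$. Until then, no constant depends on $\eta$. Let $\rho$ be the spectral radius of $A$. By Assumption 4b) and compactness, $\rho$ is bounded away from one and
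$$\rho^k\le\|A^k\|\le C\rho^k.$$
Let $\ell$ be the largest integer with $\rho^\ell\delta\le\eta$. For $i\le n$, choose a rotation $Q_i$ that sends the $i$th coordinate vector to a fixed top right singular vector of $A^\ell$. This is possible because Assumption 4b) forces $n\ge2$. For every $v\in\mathbb R^n$,
$$\sum_i\|A^\ell Q_iv\|^2\ge\|A^\ell\|^2\|v\|^2\ge c(\eta/\delta)^2\|v\|^2. \tag{9}$$

Let $v_0$ be the empty word. For $1\le i\le n$ and $0\le j\le J$, experiment $(i,j)$ applies the reset of Lemma 4, then $v_j$, then the loop for $Q_i$. It then holds for $\ell$ steps and records the measured state.

Put $\Delta=\theta_0^f-\hat\theta^f$ and $\zeta=(x'-\hat x,\Delta)$. The vector $\zeta$ is the same in all experiments, and $\|\zeta\|\le C\delta$. Let $S_j$ be the $j$th block of the derivative in Assumption 5c), with $S_0=0$. Let $e_k$ be the deviation from $\hat x$ after $k$ holding steps. Taylor's theorem gives
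$$e_0=c_{Q_i}Q_i\,(S_j\zeta+x'-\hat x)+G_i\Delta+O(\eta\delta),$$
$$e_{k+1}=Ae_k+G\Delta+O(\|e_k\|^2+\delta^2),$$
where the matrices $G_i$ and $G$ are bounded and do not depend on $j$.

The solution of the linear part of this recursion has norm at most $C_2\rho^k\delta$ for a constant $C_2$. Suppose $\|e_l\|\le2C_2\rho^l\delta$ for all $l<k$, where $k\le\ell$. Then the accumulated remainder at step $k$ is at most
$$C\sum_{l<k}\rho^{k-1-l}\rho^{2l}\delta^2\le C(\rho^k\delta)^2\le C\eta\rho^k\delta.$$
For small $\eta$, induction gives $\|e_k\|\le2C_2\rho^k\delta$ for all $k\le\ell$, and the remainder at step $\ell$ is $O(\eta^2)$. Thus the experiment is admissible and ends within $d_0/2$ of $\hat x$. Apart from the reset, its cost is bounded.

Subtracting experiment $(i,0)$ from experiment $(i,j)$ gives
$$e_\ell^{(i,j)}-e_\ell^{(i,0)}=c_{Q_i}A^\ell Q_iS_j\zeta+O(\eta^2). \tag{10}$$
Repeat each experiment $\lceil C\eta^{-4}\log T\rceil$ times. The error bounds above hold in every repetition. With probability at least $1-T^{-2}$, all the averaged measurement noises have norm at most $\eta^2$.

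By (9) and Assumption 5c), the linear map acting on $\zeta$ in (10), stacked over $i$ and $j$, has least singular value at least $c\eta/\delta$. Least squares therefore recovers $\zeta$ with error at most $C\eta\delta$. Fix $\eta$ so that this is at most $\delta/4$. The cost bound follows from Lemma 4. ∎

### 6.4 Regret Analysis

**Algorithm 2** (Amplified identification and contracting cycles)

1. Run lines 1–2 of Algorithm 1. Let $\delta$ be the diameter bound in (6). Pick $\hat\theta\in\widehat\Theta$, and apply its word from Assumption 5a).
2. Repeat $S=\lceil\sqrt T/\log T\rceil$ times: run Lemma 5, keep those $\theta\in\widehat\Theta$ with $\|\theta^f-\tilde\theta^f\|\le\delta/4$, pick a new $\hat\theta\in\widehat\Theta$, and halve $\delta$.
3. Reset by Lemma 4. Then repeat $w_L$ with $L=\lfloor\log(1/\delta)/(4\beta)\rfloor$.

The policy stops at time $T$, whichever line it has reached.

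**Theorem 3.** *Suppose Assumptions 2, 4, and 5 hold. For all large $T$, uniformly in $\theta_0\in\Theta$ and $x_0\in\mathcal X_0$, Algorithm 2 satisfies the constraints with probability at least $1-1/T$ and has*
$$R_T\le C\sqrt T\log T.$$

*Proof.* With probability at least $1-1/(2T)-ST^{-2}\ge1-1/T$, the event in (6) holds and every call to Lemma 5 succeeds. The complement contributes $O(1)$ to the regret. We work on the good event.

By induction, $\theta_0$ stays in $\widehat\Theta$ and $\|\hat\theta^f-\theta_0^f\|\le\delta$. Also $\|\hat\theta-\theta_0\|\le CT^{-1/4}$ throughout. Line 1 ends within $CT^{-1/4}$ of $\hat x$, and each update moves $\hat x$ by at most $CT^{-1/4}$. Thus every call to Lemma 4 or 5 starts within $d_0$ of the current $\hat x$.

The cycles in line 3 start within $\sqrt\delta$ of $\hat x$, and their length is the one in (8) for $d=\sqrt\delta$. By the proof of Lemma 4, each is admissible, has bounded cost, and again ends within $\sqrt\delta$ of $\hat x$. This proves constraint satisfaction.

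Summing the left inequality of Assumption 4a) gives $V_T\le Th(\bar z(\theta_0),\theta_0)+C$. Summing the right inequality bounds the regret on the good event by
$$C+C\sum_{t<T}\|z_t-\bar z(\theta_0)\|^2.$$
Line 1 contributes $O(\sqrt T\log T)$ to this sum. In the remaining terms, replacing $\bar z(\theta_0)$ by the current $\bar z(\hat\theta)$ costs a factor of two and an additive $CT\cdot T^{-1/2}$.

Line 2 makes $S$ calls, each costing $O((\log T)^2)$ because $\log(1/\delta)\le C\sqrt T$. In line 3 we have $L\ge cS$, so there are $O(T/S)$ cycles. Altogether,
$$R_T\le C\big(\sqrt T\log T+S(\log T)^2+T/S\big)\le C\sqrt T\log T.\qquad∎$$

## 7. Example: Balancing a Pendulum

Let $x_t=(\varphi_{t-1},\varphi_t)$, and consider
$$\varphi_{t+1}-\varphi_t=b(\varphi_t-\varphi_{t-1})-\theta^f\sin\varphi_t+u_t,\qquad h=-(\varphi_t-\theta^h)^2.$$
The friction factor $b\in(0,1)$ is known. The gravity coefficient $\theta^f$ lies in a compact subinterval of $(0,1]$. The set point $\theta^h$ ranges over $[\pi-1,\pi+1]$, near the upright position.

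Take $\mathcal X=(-2\pi,2\pi)^2$ and $\mathcal U=[-10\pi,10\pi]$, so that every sequence of angles in $(-2\pi,2\pi)$ is feasible. An MPC oracle that looks at least one step ahead moves the angle to $\theta^h$ at once and is optimal. Hence $R_T$ is also the $N$-step dynamic regret.

**Theorem 4.** *a) If $\theta_0^f\le(1-\sqrt b)^2$, every safe sequence of policies has $R_T\ge cT$ for large $T$, even if $\theta_0$ is known.*

*b) If $\theta^f>(1-\sqrt b)^2$ throughout $\Theta$, the least worst-case regret of safe policies lies between $c\sqrt T$ and $C\sqrt T\log T$ for large $T$.*

The threshold is critical damping at the hanging position, far from the equilibrium that the oracle occupies.

*Proof.* Assumption 1 holds with $D=2$. We have $h^*=0$, and $\mathcal M$ is the single equilibrium $\varphi\equiv\theta^h$, so Assumption 3 holds. The one-step Jacobian is
$$B(\varphi)=\begin{pmatrix}0&1\\-b&a(\varphi)\end{pmatrix},\qquad a(\varphi)=1+b-\theta^f\cos\varphi.$$

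*Part a).* Here $a(\varphi)\ge2\sqrt b$ everywhere. For a tangent vector $(v_{t-1},v_t)$, the ratio $\mu_t=v_t/v_{t-1}$ obeys $\mu_{t+1}=a(\varphi_t)-b/\mu_t$. Starting from $\mu_0=\sqrt b$, it never falls below $\sqrt b$.

When $|\varphi_t-\theta^h|\le1/4$, we have $a(\varphi_t)\ge a_1$ for a constant $a_1>1+b$. The map $\mu\mapsto a_1-b/\mu$ is increasing, and its iterates from $\sqrt b$ converge to a number greater than one. So after a bounded number of consecutive such steps, $\mu_t\ge\bar\mu$ for a constant $\bar\mu>1$.

An $\varepsilon$-optimal trajectory has at most $16\varepsilon T$ other steps. Thus all but $C(\varepsilon T+1)$ of its ratios are at least $\bar\mu$, and $\chi\ge\log\bar\mu>0$. Apply Theorem 1 and (2).

*Part b), upper bound.* We check the assumptions of Theorem 3. The origin is exponentially stable under $u=0$, uniformly in $\theta$. Let $\mathcal X_0$ be a small ball around it, and let $w^\circ$ be a small pulse followed by a long pause. This gives Assumption 2a). The equation of motion just after the pulse determines $\theta^f$. The difference of the mean rewards before and after the pulse determines $\theta^h$. Both formulas have denominators bounded away from zero, which gives Assumption 2b).

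Assumption 4 holds with $\Psi_\theta=0$, because $\det A=b$ and $a(\theta^h)>1+b$. Assumption 5a) holds in two steps.

For Assumption 5b), note that $a(0)<2\sqrt b$. Choose $\varphi^\sharp\in(0,\pi)$ with $a(\varphi^\sharp)=2\sqrt b\cos\psi$, where $\psi\in(0,\pi/2)$ is a rational multiple of $\pi$. Then $B(\varphi^\sharp)/\sqrt b$ is conjugate to a rotation by $\psi$. Staying at $\varphi^\sharp$ for a suitable number $m\ge5$ of steps is a loop with Jacobian $b^{m/2}I$.

Varying $\varphi_1,\varphi_2,\varphi_3$ leaves the final state fixed. It varies the Jacobian along three successive conjugates, by powers of $B(\varphi^\sharp)$, of
$$(\partial_aB)B^{-1}=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$
These nilpotent matrices have distinct kernels, so they span the traceless matrices. The last two angles control the final state, and two-step connections are regular. Proposition 1 and compactness of $\Theta$ give Assumption 5b).

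For Assumption 5c), take the two loops with angles $\theta^h,\theta^h,\pm\pi/2,\theta^h,\theta^h$. Their Jacobians agree, while their derivatives in $\theta^f$ differ by $\pm2A(0,1)^\top\ne0$. Their difference determines the parameter variation. Add the loop for the rotation $Q$ by $\pi/2$. The matrix $c_QQ-I$ has least singular value at least one, so this loop determines the state variation.

*Part b), lower bound.* Fix $x_0$ and $\theta^f$. Compare the set points $\pi$ and $\pi+\Delta$, indexed by $0$ and $1$, where $\Delta=T^{-1/4}$. Stop at the first constraint violation, and let $Z_0,Z_1$ be the summed squared distances from the angle to the two set points. The regret under hypothesis $i$ is at least $\mathbb E_iZ_i-C$. If there is no violation, then $Z_0+Z_1\ge T\Delta^2/2=\sqrt T/2$.

We may assume $\mathbb E_0Z_0\le\sqrt T$. The mean rewards differ by $\Delta|2(\varphi_t-\pi)-\Delta|$, so
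$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{8\Delta^2\,\mathbb E_0Z_0+2\Delta^4T}{2\sigma^2}\le\frac5{\sigma^2}.$$
The Bretagnolle–Huber inequality [23, Theorem 14.2] states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Taking $E=\{Z_0\ge\sqrt T/4\}$ and using safety gives $\mathbb E_0Z_0+\mathbb E_1Z_1\ge c\sqrt T$. ∎

Part a) and the lower bound in part b) hold for any $\mathcal X_0$. The upper bound is for a start near the hanging position, as chosen in the proof.

## 8. Conclusion

With noisy state measurements, sublinear regret is possible exactly when open-loop stable cycles can approach optimal performance, subject to Assumptions 1–3. This is a global property of the system. It can hold at an unstable optimum, where keeping the state near the equilibrium gives linear regret and planned excursions give regret $O(\sqrt T\log T)$.

The rate relies on noise-free transitions, as in [1], and on very precise inputs. We have not addressed computation or the size of the constants. It also remains open whether regret of order $\sqrt T$ is necessary when the cost is known and only the dynamics must be learned.
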